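\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Stochastic minimum-energy control in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exactly controllable linear system with $n$ states and one Brownian motion needs $n$ inputs to match the noise, and has $k\geq1$ further inputs for steering. We study the growth of its worst-case minimum energy as $\nu=n/k\to\infty$. For constant coefficients of bounded norm and a fixed horizon, the logarithm of the energy is at least $(1-o(1))\log_\varphi\nu\cdot\log\log\nu$, where $\varphi$ is the golden ratio. If the noise does not depend on the state, a Gaussian input matrix attains this bound for every drift matrix that satisfies a nondegeneracy condition. For these systems the energy is polynomial in $\nu$ once the horizon is of order $\log\nu$. When the drift is also sufficiently expanding, we find the exact exponent. The corresponding energies of deterministic systems with $k$ inputs are at least exponential in $\nu$.
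\end{abstract}
\end{frontmatter}

\section{Introduction}
Kalman~\cite{kalman} expressed the least energy that moves a linear system between two states through the inverse of its controllability Gramian. In large systems this energy can be enormous. With $n$ states and $k$ inputs, its worst-case value typically grows at least exponentially in $n/k$ (see~\cite{pzb},~\cite{yan}, and~\cite{seidman} for short horizons). A system may thus pass the rank test and still be beyond any realistic control.

For systems driven by a Brownian motion, Peng~\cite{peng} introduced {\it exact controllability}, where the target is any square-integrable random variable. Gashi~\cite{gashi} solved the associated minimum-energy problem by means of a Hamiltonian system (see also~\cite{liu},~\cite{wyyy},~\cite{bsx}). Recently, L\"u and Wang~\cite{lw} classified the controllability properties of systems with constant coefficients, and bounded the small-time energy of a fixed system. These works leave open how the energy depends on the dimension. An exactly controllable system needs $n$ inputs just to match the noise, and only its remaining $k$ inputs can be chosen freely. One might therefore expect exponential growth in $\nu=n/k$ again.

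We show that the typical growth is far slower, and we determine it. The Brownian motion is scalar, the coefficients are constant and bounded in norm, and $\nu\to\infty$. Let $\En(T)$ be the worst-case minimum energy on the horizon $T$, and let $\varphi=(1+\sqrt5)/2$. If $T=o(\log\nu)$, every such system satisfies
\begin{equation}
\log\En(T)\geq(1-o(1))\,\frac{\log\nu}{\log\varphi}\,\log\frac{\log\nu}{T}.\label{intro}
\end{equation}
Suppose next that the noise does not depend on the state, the input matrix is Gaussian, and the drift matrix is nondegenerate in the sense of assumption A1 below. Then, with probability tending to one, (\ref{intro}) is an asymptotic equality, and the energy is polynomial in $\nu$ on all horizons of order $\log\nu$ or longer. If the drift is also sufficiently expanding (assumption A3), we find the exponent for every such horizon. For large $T/\log\nu$ the result is
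\[
\En(T)=\nu^{1/\beta+o(1)},\qquad\sum_j\eta_j^\beta=1,
\]
where the $\eta_j$ are the limiting eigenvalues of the {\it deterministic} Gramian with one Gaussian input.

The reason is that the stochastic Gramian is built from all words in two matrices, rather than from the powers of one. Words of logarithmic length in generic matrices are known to span the whole space~\cite{klep}. Related effects appear in quantum expanders~\cite{hastings} and in the asymptotic orthogonality of Gaussian words of fixed length~\cite{mls}. Here we need the smallest eigenvalue of a weighted sum over words of growing length, with a limit on the time available. The same Gramian occurs in model reduction~\cite{bd},~\cite{bb} and in bilinear networks~\cite{zc}. We are not aware of earlier sharp asymptotics for its smallest eigenvalue as the dimension grows.

Section~\ref{formsec} states the problem and the assumptions. Section~\ref{lowsec} gives the lower bound, and Section~\ref{gausssec} the main random matrix estimate. Short and long horizons are treated in Sections~\ref{shortsec} and~\ref{longsec}.

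\section{Problem formulation}\label{formsec}
Let $W$ be a scalar standard Brownian motion with augmented natural filtration $(\mathcal F_t)$. A prime denotes transposition, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. For matrices with $n$ columns we put
\[
\langle M_1,M_2\rangle=n^{-1}\tr(M_1M_2'),\qquad|M|_2=\langle M,M\rangle^{1/2}.
\]

Consider the system $dx=(Ax+Bu)dt+(Cx+Du)dW$ with constant coefficients, $x\in\R^n$ and $u\in\R^m$. It can be exactly controllable only if $D$ has rank $n$ and $m>n$ (see~\cite{peng},~\cite{lw}). As in~\cite{gashi}, we choose the input coordinates so that $D=[I,0]$, and we write $B=[G,F]$, $u=(z,v)$, $m=n+k$. The system becomes
\begin{equation}
dx(t)=[Ax(t)+Fv(t)+Gz(t)]dt+[Cx(t)+z(t)]dW(t),\quad x(0)=x_0.\label{sys}
\end{equation}
All bounds on coefficients refer to this form. The controls $z\in\R^n$ and $v\in\R^k$ are adapted and square integrable.

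\medskip
{\bf Worst-case minimum-energy problem.} {\it For $x_0\in\R^n$ and a square-integrable $\mathcal F_T$-measurable target $\xi$, let $J^*(x_0,\xi)$ be the infimum of
\[
\E\int_0^T(|z(t)|^2+|v(t)|^2)\,dt
\]
over the controls for which $x(T)=\xi$ a.s. Find the growth of
\[
\En(T)=\sup\{J^*(x_0,\xi):|x_0|^2+\E|\xi|^2\leq1\}
\]
along a sequence of systems, indexed by $n$, with $\nu=n/k\to\infty$.}

\medskip
The number $k$ and the horizon $T$ may depend on $n$. The case $k=1$ is that of the fewest possible inputs. A uniformly bounded and uniformly positive weight in the cost would change $\En$ only by a bounded factor. We use the following assumptions, as indicated in each statement.

\medskip\noindent
{\bf (A1)} The matrices $A=A_n$ are deterministic and $\|A\|\leq L$. For all real polynomials $P_1,P_2$, the limit of $\langle P_1(A),P_2(A)\rangle$ as $n\to\infty$ exists, and it is positive if $P_1=P_2\neq0$.

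\medskip\noindent
{\bf (A2)} $C=0$ and $B=g\Xi$, where $g>0$ is fixed and the $n\times m$ matrix $\Xi$ has independent $N(0,1/n)$ entries.

\medskip\noindent
{\bf (A3)} $A+A'\geq aI$ for a fixed $a>4g^2$.

\medskip
For bounded symmetric matrices, A1 says that the eigenvalue distribution converges to a law with infinite support. Sparse and non-normal matrices are allowed. In A2, the matrix $\Xi$ is drawn once, independently of $W$, and is known to the controller. The symbol $\E$ refers to $W$ only, while $\mathbf E$ and $\mathbf P$ refer to $\Xi$. We write w.h.p.\ for ``with $\mathbf P$-probability tending to one''. Assumption A3 is needed only in Section~\ref{longsec}. It says that the free motion leads away from the origin, so waiting does not bring the state closer to zero. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

Put $\bar A=A-GC$, and let $d\Phi=-\Phi\bar A\,dt-\Phi G\,dW$, $\Phi(0)=I$. By It\^o's formula, $Y\mapsto\E[\Phi(t)Y\Phi'(t)]$ is the semigroup generated by $Y\mapsto-\bar AY-Y\bar A'+GYG'$. Expanding in powers of the last term gives
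\begin{equation}
\Gamma(T;Y)\equiv\E\int_0^T\Phi(t)Y\Phi'(t)dt=\sum_{p\geq1}\int_{\Delta_p(T)}U(s)YU'(s)\,ds,\label{dyson}
\end{equation}
where $\Delta_p(T)=\{s\in\R_+^p:s_1+\dots+s_p\leq T\}$ and
\[
U(s)=e^{-s_1\bar A}Ge^{-s_2\bar A}\cdots Ge^{-s_p\bar A}.
\]
The Gramian of~\cite{liu},~\cite{gashi} is $\Gamma(T)=\Gamma(T;FF')$. We denote its smallest eigenvalue by $\gamma(T)$.

\begin{proposition}\label{gram}
If the norms of $A,C,F,G$ are bounded by a constant, then
\[
\gamma(T)^{-1}\leq\En(T)\leq c_T\,[1+\gamma(T)^{-1}],\qquad c_T=e^{c(1+T)}.
\]
If also $C=0$ and $A+A'\geq(\|G\|^2+\eps)I$ for a fixed $\eps>0$, then $c_T$ can be taken independent of $T$.
\end{proposition}
{\bf Proof.} Given $v$ and $\xi$, equation (\ref{sys}) with $x(T)=\xi$ is a linear backward equation for $(x,Cx+z)$. It has a unique solution, and the usual estimate of $|x|^2$ gives
\begin{equation}
|x(0)|^2+\E\int_0^T|z|^2dt\leq c_T\Big(\E|\xi|^2+\E\int_0^T|v|^2dt\Big).\label{apriori}
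\end{equation}
Under the additional hypothesis the drift of $|x|^2$ is at least $c^{-1}|z|^2-c|v|^2$, so $c_T$ does not depend on $T$.

The drift of $\Phi x$ is $\Phi Fv$. Hence $x(0)=x_0$ if and only if
\[
\E\int_0^T\Phi Fv\,dt=y,\qquad y\equiv\E[\Phi(T)\xi]-x_0.
\]
If $\Gamma(T)$ is singular, this is impossible for some $x_0$, and $\En(T)=\infty$. Otherwise the solution of least norm is $v=F'\Phi'\Gamma(T)^{-1}y$, with $\E\int_0^T|v|^2dt=y'\Gamma(T)^{-1}y$. Taking $\xi=0$ gives the lower bound. For the upper bound, use (\ref{apriori}) with $v=0$ to estimate $\E[\Phi(T)\xi]$, and then with this $v$ to estimate $z$.\qed

\section{A lower bound for the minimum energy}\label{lowsec}
The following bound needs none of A1--A3. We give the letter $\bar A$ weight two and the letter $G$ weight one, as in stochastic Taylor expansions~\cite{kp}. The number $a_i$ of words of weight $i$ satisfies $a_0=a_1=1$ and $a_i=a_{i-1}+a_{i-2}$. Therefore
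\begin{equation}
\varphi^{i-1}\leq a_i\leq\varphi^i.\label{fib}
\end{equation}

\begin{theorem}\label{lower}
Let $2\|\bar A\|+\|G\|^2\leq L_0$, $\|F\|^2\leq L_0$, and $N=\lfloor\log_\varphi\nu\rfloor-1\geq1$. For $0<T\leq N/L_0$,
\begin{equation}
\En(T)\geq\frac1{L_0T}\Big(\frac N{eL_0T}\Big)^N.\label{lowbound}
\end{equation}
If $G=0$, the same holds with $N=2(\lceil\nu\rceil-1)$.
\end{theorem}
{\bf Proof.} By (\ref{fib}), fewer than $\varphi^{N+1}\leq\nu$ words have weight less than $N$. Hence there is a unit vector $y$ such that $y'w(\bar A,G)F=0$ for all these words $w$. If $G=0$, only the powers of $\bar A$ matter, and such a $y$ exists for the second value of $N$.

Replace $(\bar A,G)$ by $(\zeta^2\bar A,\zeta G)$ in the series (\ref{dyson}), where $\zeta\in\mathbb C$ and transposition involves no conjugation. Then $y'\Gamma(T)y$ becomes an entire function $\chi(\zeta)$, and estimating each term gives
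\[
|\chi(\zeta)|\leq L_0T\exp(L_0T|\zeta|^2).
\]
Each $y'U(s)F$ vanishes to order at least $N$ at $\zeta=0$, so $\chi$ vanishes to order at least $2N$. The Schwarz lemma on the disc $|\zeta|^2\leq N/(L_0T)$ gives
\[
\gamma(T)\leq\chi(1)\leq L_0T\,(eL_0T/N)^N.
\]
Now apply Proposition~\ref{gram}.\qed

\medskip
This proves (\ref{intro}). For $G=0$, the matrix $\Gamma(T)$ is the Gramian of the deterministic system $\dot x=Ax+Fv$. The last statement of the theorem thus recovers the deterministic barrier, with $N$ of order $\nu$ rather than $\log\nu$.

\section{Gaussian input matrices}\label{gausssec}
In this section A1 and A2 hold. We identify $\R^n$ with the first $n$ coordinates of $\R^m$, so that products such as $M_1\Xi M_2\Xi$ are defined.

We use three standard estimates. Let $Z$ be an $n\times r$ matrix with independent $N(0,1/n)$ entries, let $M$ be deterministic, and let $t\geq0$. Then
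\begin{align}
&\mathbf P\Big(\|MZ\|>|M|_2+\|M\|\frac{\sqrt r+t}{\sqrt n}\Big)\leq e^{-t^2/2},\label{g1}\\
&\mathbf P\Big(\Big\|Z'MZ-\frac{\tr M}nI\Big\|>c\|M\|\sqrt{\frac{r+t}n}\Big)\leq2e^{-t},\label{g2}
\end{align}
where in (\ref{g2}) $M$ is square and $r+t\leq n$. The first follows from the Chevet--Gordon inequality~\cite{gordon} and Gaussian concentration. The second follows from the Hanson--Wright inequality and a net of the sphere~\cite{vershynin}. Finally, if $X$ has $r\geq n/2$ independent $N(0,1/n)$ coordinates, then bounding its density gives
\begin{equation}
\sup_x\mathbf P(|X-x|\leq\eps)\leq(3\eps)^r.\label{g3}
\end{equation}
By (\ref{g1}), $\|\Xi\|\leq3$ and $\|G\|\leq2g+o(1)$ w.h.p.

Our first lemma reveals $\Xi$ a few directions at a time. This is the device behind the tridiagonal form of Gaussian matrices~\cite{trotter}.

\begin{lemma}\label{explore}
Let $V_0,\dots,V_{i_*}$ have $m$ rows and deterministic numbers of columns, at most $m$ in total. Suppose that $V_0$ is deterministic and that $V_{i+1}$ is a Borel function of $\Xi V_i$. Then there is an orthogonal matrix $Q=[Q_0,\dots,Q_{i_*+1}]$ such that:

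(i) for $i\leq i_*$, the matrices $Q_i$ and $V_i$ have the same size, and the range of $V_i$ lies in that of $[Q_0,\dots,Q_i]$;

(ii) for $i\leq i_*$, both $V_i$ and $Q_i$ are functions of $\Xi Q_0,\dots,\Xi Q_{i-1}$, and $Q_{i_*+1}$ is a function of $Q_0,\dots,Q_{i_*}$;

(iii) $\Xi Q$ has the same law as $\Xi$.
\end{lemma}
{\bf Proof.} Apply the Gram--Schmidt process to the columns of $V_0,\dots,V_{i_*}$. Use a fixed Borel rule to supply a new unit vector whenever a column depends on the earlier ones, and to complete the basis. This gives (i). Since $\Xi V_i=\sum_{l\leq i}(\Xi Q_l)(Q_l'V_i)$, (ii) follows by induction.

Suppose that, given $\Xi Q_0,\dots,\Xi Q_{i-1}$, the restriction of $\Xi$ to the orthogonal complement of $Q_0,\dots,Q_{i-1}$ has independent $N(0,1/n)$ entries. Under this conditioning $Q_i$ is known. By rotation invariance, the restriction splits into $\Xi Q_i$ and an independent Gaussian remainder. Induction gives (iii).\qed

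\begin{lemma}\label{moment}
For deterministic $n\times n$ matrices $M_1,\dots,M_p$, with $p\leq n$, and a deterministic unit vector $x\in\R^m$,
\[
\mathbf E|M_1\Xi\cdots M_p\Xi x|^2\leq\prod_{i=1}^p\Big(|M_i|_2+c\|M_i\|\sqrt{p/n}\Big)^2,
\]
where $c$ is an absolute constant.
\end{lemma}
{\bf Proof.} Apply Lemma~\ref{explore} with $V_0=x$, $V_{i+1}=M_{p-i}\Xi V_i$ and $i_*=p-1$. Put $Z=\Xi[Q_0,\dots,Q_{p-1}]$. Then $|V_{i+1}|\leq\|M_{p-i}Z\|\,|V_i|$ for $i<p$. By H\"older's inequality, the expectation is at most $\prod_i(\mathbf E\|M_iZ\|^{2p})^{1/p}$. Now use (\ref{g1}).\qed

\medskip
We shall bound the series (\ref{dyson}) from below by testing it against products of a few functions. Put
\[
\mathcal K_n(s,t)=g^2\langle e^{-sA},e^{-tA}\rangle,
\]
and $\widehat f=\int_0^\infty f(s)e^{-sA}ds$ for compactly supported $f\in L^2(\R_+)$.

\begin{definition}\label{block}
Fix integers $j_0,p\geq1$ and $d\geq2$. A block of size $d$, duration $t$ and gain $\mu>0$ consists, for each large $n$, of:

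(i) compactly supported $f_1,\dots,f_{j_0}\in L^2(\R_+)$ such that the span of the $\widehat f_j$ has a $\langle\cdot,\cdot\rangle$-orthonormal basis $K_1,\dots,K_{j_0}$ with $\|K_j\|\leq c$;

(ii) a $d$-dimensional space of linear combinations $\psi$ of the products $f_{j_1}(s_1)\cdots f_{j_p}(s_p)$, all vanishing outside $\Delta_p(t)$, on which
\begin{equation}
\iint\psi(s)\psi(\tilde s)\prod_{i=1}^p\mathcal K_n(s_i,\tilde s_i)\,ds\,d\tilde s\geq\mu\int\psi(s)^2ds.\label{gain}
\end{equation}
The functions and the numbers $t,\mu$ are deterministic, and may depend on $n$.
\end{definition}

Each repetition of a block multiplies the number of directions reached by $d$. The next result shows that this continues until {\it every} direction is reached.

\begin{proposition}\label{main}
Assume A1 and A2. For every block there are a constant $c$ and integers $\ell$, with $\log_d\nu-c\leq\ell\leq\log_d\nu$, such that w.h.p.
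\[
\gamma(\ell t+h)\geq c^{-1}h^c\mu^\ell\qquad\mbox{for all }h\in(0,1].
\]
\end{proposition}
{\bf Proof.} By A1, there is $\kappa_0>0$ such that $|A-n^{-1}(\tr A)I|_2^2\geq\kappa_0$ for large $n$. Put $\kappa=\kappa_0/(8L^2)<1$. Let $\ell$ be the largest integer with $kd^\ell\leq\eps_0n$, where the constant $\eps_0\in(0,1)$ is chosen below. Put $i_*=p\ell$.

\medskip
({\it Reaching a fixed fraction of the directions}) For $\psi$ in the block, expand
\[
g^p\int\psi(s)\,e^{-s_1A}\otimes\cdots\otimes e^{-s_pA}\,ds
\]
in the orthonormal tensors $K_{j_1}\otimes\cdots\otimes K_{j_p}$. The squared norm of the coefficient vector is the left-hand side of (\ref{gain}). Choose an orthonormal basis $\psi_1,\dots,\psi_d$ that diagonalizes this quadratic form. We obtain numbers $\mu_l\geq\mu$ and a $j_0^p\times d$ matrix $R$ with orthonormal columns such that
\begin{equation}
\begin{split}
&\int\psi_l(s)\,e^{-s_1A}B\cdots e^{-s_pA}B\,ds=\sqrt{\mu_l}\,\mathcal B_l,\\
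&\mathcal B_l\equiv\sum_{j_1,\dots,j_p}R_{(j_1,\dots,j_p),l}\,K_{j_1}\Xi\cdots K_{j_p}\Xi.
\end{split}\label{Bl}
\end{equation}
Let $V_0$ consist of the last $k$ coordinate vectors of $\R^m$, so that $BV_0=F$. Define
\[
\mathcal T(V)=[K_1\Xi V,\dots,K_{j_0}\Xi V],\qquad V_{i+1}=\mathcal T(V_i)R_i,
\]
where $R_i=R\otimes I$ if $p$ divides $i+1$, and $R_i=I$ otherwise. Then $V_{i_*}$ consists of all the matrices $\mathcal B_{l_1}\cdots\mathcal B_{l_\ell}V_0$. It has $r=kd^\ell>\eps_0n/d$ columns.

The matrix $\mathbf V_i=[V_0,\dots,V_i]$ has $N_i\leq ckd^{i/p}$ columns. For small $\eps_0$ we have $N_{i_*}\leq\kappa n/2$, and Lemma~\ref{explore} applies. Put $\mathbf Q_i=[Q_0,\dots,Q_i]$. Use (\ref{g2}) with $Z=\Xi\mathbf Q_i$, $M=K_j'K_l$ and deviation parameter $\log n$. Since $i_*=O(\log n)$, w.h.p.\ the singular values of $\mathcal T(\mathbf Q_i)$ lie in $[1-\delta_i,1+\delta_i]$ for every $i<i_*$, where
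\[
\delta_i=c\sqrt{(N_i+\log n)/n},\qquad\sum_{i<i_*}\delta_i\leq c\sqrt{\eps_0}+o(1).
\]
Moreover,
\[
\mathcal T(\mathbf V_i)=\mathcal T(\mathbf Q_i)(I\otimes\mathbf Q_i'\mathbf V_i),\qquad\mathbf V_{i+1}=[V_0,\mathcal T(\mathbf V_i)\mathbf R_i],
\]
where $\mathbf R_i$ has orthonormal columns. The columns of $V_0$ are orthogonal to $\R^n$, which contains the range of $\mathcal T(\mathbf V_i)$. By induction, the singular values of $\mathbf V_{i_*}$ lie between $\prod(1-\delta_i)$ and $\prod(1+\delta_i)$. We fix $\eps_0$ so small that, w.h.p.,
\begin{equation}
\mbox{all singular values of }\mathbf V_{i_*}\mbox{ lie in }[1/2,2].\label{iso}
\end{equation}

\medskip
({\it Separating the remaining randomness}) Let $\mathcal H$ be the $\sigma$-field generated by $\Xi Q_0,\dots,\Xi Q_{i_*-1}$. Both $\mathbf V_{i_*}$ and $Q$ are $\mathcal H$-measurable, and we work on the event (\ref{iso}). The matrix $S=Q_{i_*}'V_{i_*}$ is a diagonal block of the block triangular matrix $\mathbf Q_{i_*}'\mathbf V_{i_*}$. Hence $\|S^{-1}\|\leq2$. We have
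\[
Z_*\equiv\Xi V_{i_*}=Z_0+(\Xi Q_{i_*})S,
\]
with $Z_0$ measurable with respect to $\mathcal H$. Put $\Xi_0=\Xi-Z_*S^{-1}Q_{i_*}'$, and let $G_0$ consist of the first $n$ columns of $g\Xi_0$. Then
\[
\Xi_0Q_{i_*}=-Z_0S^{-1},\qquad\Xi_0Q_i=\Xi Q_i\quad(i\neq i_*).
\]
Thus $G_0$ is determined by $\mathcal H$ and $\Xi Q_{i_*+1}$, and $\Xi Q_{i_*}$ is independent of both. Also, w.h.p.,
\begin{equation}
G=G_0+Z_*\Theta,\qquad\|G_0\|+\|Z_*\|+\|\Theta\|\leq c,\label{feedback}
\end{equation}
where $\Theta$ consists of the first $n$ columns of $gS^{-1}Q_{i_*}'$.

\medskip
({\it No small almost invariant subspace}) Put $q_*=\lceil2d/\eps_0\rceil$, so that $rq_*\geq2n$. We claim that there is $\eps>0$ such that, w.h.p., no $n\times q$ matrix $X$ with orthonormal columns and $1\leq q\leq q_*$ satisfies
\begin{equation}
\|(I-XX')A'X\|\leq\eps,\qquad\|(I-XX')G_0'X\|\leq\eps.\label{inv}
\end{equation}
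In the proof of this claim, the constants $c$ do not depend on $\eps$.

Fix $q$ and a $q\times q$ matrix $\Lambda$ with $\|\Lambda\|\leq L$. The map $X\mapsto A'X-X\Lambda$ has the matrix $I\otimes A'-\Lambda'\otimes I$, of norm at most $2L$. If $A_0$ is the traceless part of $A$, then $I\otimes A_0'$ is Frobenius-orthogonal to the rest of this matrix. Hence the mean of its squared singular values is at least $\kappa_0$. It follows that at least $\kappa qn$ of these squares are at least $\kappa_0/2$.

Consequently, the matrices $X$ with orthonormal columns and $\|A'X-X\Lambda\|\leq2\eps$ lie within distance $c\eps$ of a subspace of dimension at most $(1-\kappa)qn$. This set of matrices therefore contains a deterministic $c\eps$-net with at most $(c/\eps)^{(1-\kappa)qn}$ points.

Suppose that (\ref{feedback}) and (\ref{inv}) hold. Approximate $X'A'X$ and $X'G_0'X$ by points $\Lambda$ and $\tilde\Lambda$ of $\eps$-nets whose sizes do not depend on $n$. Then approximate $X$ by a point $\tilde X$ of the net above. This gives
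\begin{equation}
\|G_0'\tilde X-\tilde X\tilde\Lambda\|_F\leq c\eps.\label{netpoint}
\end{equation}
The columns of $Q_{i_*+1}$ lie in $\R^n$, and there are at least $(1-\kappa/2)n$ of them. Given $\mathcal H$, the matrix
\[
Q_{i_*+1}'G_0'\tilde X=g(\Xi Q_{i_*+1})'\tilde X
\]
has independent $N(0,g^2/n)$ entries. By (\ref{g3}), the event (\ref{netpoint}) has probability at most $(c\eps)^{(1-\kappa/2)qn}$ when $\eps$ is small. For a small fixed $\eps$,
\[
(c/\eps)^{(1-\kappa)qn}(c\eps)^{(1-\kappa/2)qn}\to0.
\]
A union bound proves the claim. From now on $\eps$ is fixed.

\medskip
({\it Reaching every direction}) Condition on $\mathcal H$ and $\Xi Q_{i_*+1}$. Suppose that (\ref{iso}) and the claim hold, and that $\|G_0\|\leq c$. Let $y=y_1$ be a unit vector. If $y_1,\dots,y_q$ are orthonormal and $q<q_*$, then $A'$ or $G_0'$ sends some unit vector of their span to distance more than $\eps$ from that span. Normalizing the orthogonal part of the image gives $y_{q+1}$.

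We obtain orthonormal vectors $y_1,\dots,y_{q_*}$. Each is a linear combination, with coefficients bounded by $c$, of the vectors $w(A,G_0)'y$, where the word $w$ has length $|w|<q_*$. Put
\[
\Sigma(y)=\max_{|w|<q_*}|Z_*'w(A,G_0)'y|.
\]
If $\Sigma(y)\leq\delta$, then $(\Xi Q_{i_*})'[y_1,\dots,y_{q_*}]$ lies within Frobenius distance $c\delta$ of a matrix fixed by the conditioning. It has $rq_*\geq2n$ independent Gaussian entries. By (\ref{g3}), the conditional probability of $\Sigma(y)\leq\delta$ is at most $(c\delta)^{2n}$ for small $\delta$.

On the event (\ref{feedback}), $\Sigma$ has a bounded Lipschitz constant. So the unit sphere has a deterministic net of at most $(c/\delta)^n$ points, such that passing to the nearest point changes $\Sigma$ by at most $\delta/2$. For a small fixed $\delta$, a union bound gives $\min_{|y|=1}\Sigma(y)\geq\delta/2$ w.h.p.

By (\ref{feedback}) and induction on $|w|$, each $w(A,G_0)Z_*$ is a sum of the matrices $\tilde w(A,G)Z_*$, $|\tilde w|\leq|w|$, multiplied on the right by matrices of bounded norm. Hence, w.h.p.,
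\begin{equation}
\max_{|w|<q_*}|Z_*'w(A,G)'y|\geq c^{-1}\qquad\mbox{for all unit vectors }y.\label{words}
\end{equation}

\medskip
({\it Return to the Gramian}) Given a unit vector $y$, let $A^{j_1}G\cdots GA^{j_q}$, with $q\leq q_*$, be a word that attains the maximum in (\ref{words}). Consider the function $s\mapsto Z_*'U'(s)y$ on $\Delta_q(h)$. Its Taylor polynomial of degree $q_*$ has a coefficient of norm at least $c^{-1}$, and the remainder is at most $ch^{q_*+1}$.

Rescale to $\Delta_q(1)$ and use the equivalence of norms on scalar polynomials, coordinate by coordinate. The Taylor polynomial then has root mean square at least $c^{-1}h^{q_*}$, with $c$ independent of the dimension. By (\ref{dyson}),
\begin{equation}
\Gamma(h;Z_*Z_*')\geq c^{-1}h^{3q_*}I\label{last}
\end{equation}
for small $h$, and then for all $h\leq1$ by monotonicity.

The products $\psi_{l_1}\otimes\cdots\otimes\psi_{l_\ell}$ are orthonormal in $L^2(\Delta_{p\ell}(\ell t))$. Bessel's inequality and (\ref{Bl}) give
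\begin{equation}
Y\equiv\int_{\Delta_{p\ell}(\ell t)}U(s)FF'U'(s)\,ds\geq\mu^\ell V_{i_*}V_{i_*}'.\label{bessel}
\end{equation}
Since $\Delta_q(h)\times\Delta_{p\ell}(\ell t)\subset\Delta_{q+p\ell}(\ell t+h)$ for every $q\geq1$,
\[
\Gamma(\ell t+h)\geq\Gamma(h;GYG')\geq g^2\mu^\ell\,\Gamma(h;Z_*Z_*').
\]
Together with (\ref{last}), this proves the proposition.\qed

\section{Minimum energy on short horizons}\label{shortsec}
We now show that Theorem~\ref{lower} is sharp, and that $\log\nu$ is the order of the horizon at which the energy becomes polynomial. No stability or instability of $A$ is assumed.

\begin{theorem}\label{short}
Assume A1 and A2.

(i) If $0<T=o(\log\nu)$, and in particular if $T$ is fixed, then
\[
\frac{\log\En(T)}{\log\nu\cdot\log(T^{-1}\log\nu)}\longrightarrow\frac1{\log\varphi}\qquad\mbox{in probability.}
\]

(ii) For every $\tau>0$ there is a constant $c$ such that, w.h.p., $\En(T)\leq\nu^c$ for all $T\geq\tau\log\nu$.
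\end{theorem}
{\bf Proof.} The lower bound in (i) follows from Theorem~\ref{lower}.

Fix a large integer $\omega$. The sequences $(j_1,\dots,j_p)$ of nonnegative integers with $\sum_i(2j_i+1)=\omega$ correspond to the words $A^{j_1}G\cdots GA^{j_p}$ of weight $\omega-1$. By (\ref{fib}), for some $p\leq\omega$ there are $d\geq\varphi^{\omega-2}/\omega$ such sequences of length $p$.

Let $f_j$, $0\leq j<\omega$, be the orthonormal Legendre polynomials on $[0,h]$, extended by zero. Since $f_j$ is orthogonal to polynomials of lower degree,
\begin{equation}
\widehat f_j=c_jh^{j+1/2}(A^j+O(h)),\label{legendre}
\end{equation}
where $c_j\neq0$ and the error is in operator norm. By A1, there is $h_0\in(0,1]$ such that, for $h\leq h_0$ and large $n$, the Gram matrix of the matrices $A^j+O(h)$ is at least $c^{-1}I$. This gives condition (i) of Definition~\ref{block}. The $p$-th tensor power of this Gram matrix is at least $c^{-p}I$. Hence the $d$ products $f_{j_1}\otimes\cdots\otimes f_{j_p}$ span a block of duration $ph$ and gain $c^{-1}h^\omega$.

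Take $h=\min\{h_0,T/(2p\log_2\nu)\}$. Then $\ell ph+h\leq T$. Propositions~\ref{gram} and~\ref{main} give, w.h.p.,
\begin{equation}
\log\En(T)\leq\Big(\frac{\omega\log\nu}{\log d}+c\Big)\log\frac1h+c\log\nu+cT.\label{shortbound}
\end{equation}
If $T=o(\log\nu)$, then $\log(1/h)\sim\log(T^{-1}\log\nu)\to\infty$. The ratio in (i) is therefore at most $\omega/\log d+o(1)$ w.h.p. Letting $\omega\to\infty$ proves (i).

For (ii), put $T_0=\frac12\tau\log\nu$. For this horizon $h$ is constant, and (\ref{shortbound}) gives $\En(T_0)\leq\nu^c$. If $T\geq2T_0$, steer $x_0$ to zero on $[0,T_0]$ and stay there until time $T-T_0$. Then use the minimum-energy control from zero to $\xi$, conditionally on $\mathcal F_{T-T_0}$. The total energy is at most $\En(T_0)(|x_0|^2+\E|\xi|^2)$.\qed

\section{Minimum energy on long horizons}\label{longsec}
In this section A1--A3 hold. By A1, the kernels $\mathcal K_n$ converge locally uniformly to a kernel $\mathcal K$. By A3, $\|e^{-sA}\|\leq e^{-as/2}$. For $\lambda\geq0$, let $H_\lambda$ be the operator on $L^2(\R_+)$ with kernel
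\[
e^{-\lambda(s+t)/2}\mathcal K(s,t).
\]
It is nonnegative, and its trace is at most $g^2/(a+\lambda)<1/4$. Let $\eta_0(\lambda)\geq\eta_1(\lambda)\geq\cdots$ be its eigenvalues, with orthonormal eigenfunctions $e_j$. Zero eigenvalues are omitted from all sums.

If $f$ is one column of $B$, then $f'e^{-sA'}e^{-tA}f\to\mathcal K(s,t)$ in mean square. The $\eta_j(\lambda)$ are thus the limiting eigenvalues of the deterministic single-input Gramian $\int_0^\infty e^{-\lambda s}e^{-sA}ff'e^{-sA'}ds$.

Define $\beta=\beta(\lambda)$ by
\begin{equation}
\sum_j\eta_j(\lambda)^\beta=1.\label{moran}
\end{equation}
This has the form of Moran's equation for the dimension of a self-similar set~\cite{moran}. Put
\[
\pi_j=\eta_j^\beta,\quad\sigma=-\sum_j\pi_j\log\pi_j,\quad\bar t=\sum_j\pi_j\int_0^\infty s\,e_j(s)^2ds,\quad\theta(\lambda)=\frac{\bar t}{\sigma}.
\]

\begin{lemma}\label{spectral}
Equation (\ref{moran}) has a unique positive solution, and $\beta(\lambda)<1$. The functions $\beta$ and $\theta$ are finite and continuous on $[0,\infty)$, and $\theta(\lambda)\to0$ as $\lambda\to\infty$.
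\end{lemma}
{\bf Proof.} Put $A_\lambda=A+\frac\lambda2I$ and $M(f)=g\int_0^\infty f(s)e^{-sA_\lambda}ds$ for $f\in L^2(\R_+)$. By dominated convergence,
\begin{equation}
|M(f)|_2^2\to(f,H_\lambda f).\label{form}
\end{equation}
The Laguerre functions $\mathsf L_j$, $j\geq0$, form an orthonormal basis of $L^2(\R_+)$. Their Laplace transforms are $\sqrt2(\zeta-1)^j(\zeta+1)^{-j-1}$. We use them as in the classical decay estimates for Gramians~\cite{penzl}. Since
\[
|(A_\lambda+I)x|^2-|(A_\lambda-I)x|^2\geq2a|x|^2,
\]
the matrix $(A_\lambda-I)(A_\lambda+I)^{-1}$ is a strict contraction. Thus
\begin{equation}
\|M(\mathsf L_j)\|\leq c\varrho^j\label{laguerre}
\end{equation}
for some $\varrho<1$, uniformly in $n$ and locally uniformly in $\lambda$. The min-max principle gives $\eta_j\leq c\varrho^{2j}$.

Next, test (\ref{form}) on the span of $e^{\lambda s/2}f_0(s)$ and $e^{\lambda s/2}f_1(s)$, where $f_0,f_1$ are as in (\ref{legendre}) with $h=h_0/(1+\lambda)$. This gives $\eta_1\geq c^{-1}(1+\lambda)^{-3}$ for all $\lambda\geq0$.

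The left-hand side of (\ref{moran}) is therefore finite, continuous and strictly decreasing in $\beta>0$. It exceeds one near zero, and is less than one at $\beta=1$. This proves the first assertion. From $2\eta_1^\beta\leq1$ we also get $1/\beta\leq c\log(2+\lambda)$. Since $H_\lambda$ is norm continuous in $\lambda$, the decay of the $\eta_j$ shows that $\beta$ and $\sigma>0$ are continuous. It also shows that $H_\lambda^{\beta(\lambda)}$ is continuous in trace norm.

The function $\eta_je_j(s)^2$ is at most the diagonal of the kernel of $H_\lambda$. Hence
\begin{equation}
\int_u^\infty e_j(s)^2ds\leq\min\{1,\eta_j^{-1}e^{-(a+\lambda)u}\}.\label{tail}
\end{equation}
If $s$ is replaced by $\min\{s,u\}$ in the definition of $\bar t$, the result is continuous in $\lambda$, by trace norm continuity. By (\ref{tail}), the error is at most
\[
\sum_j\eta_j^{\beta/2}\int_u^\infty e^{-a\beta s/2}ds,
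\]
which tends to zero locally uniformly as $u\to\infty$. So $\bar t$ and $\theta$ are continuous. Finally, integrating (\ref{tail}) and using $\eta_j<1/4$ gives
\[
\int_0^\infty s\,e_j(s)^2ds\leq\frac{2\log(1/\eta_j)}{a+\lambda}.
\]
Therefore $\theta(\lambda)\leq2/[\beta(\lambda)(a+\lambda)]\to0$.\qed

\begin{theorem}\label{long}
Assume A1--A3, and let $T/\log\nu\to\tau\in(0,\infty]$. Then
\begin{equation}
\frac{\log\En(T)}{\log\nu}\longrightarrow\max_{\lambda\geq0}\Big[\frac1{\beta(\lambda)}-\lambda\tau\Big]\qquad\mbox{in probability,}\label{law}
\end{equation}
with the convention $0\cdot\infty=0$. For $\tau\geq\theta(0)$ the limit is $1/\beta(0)$.
\end{theorem}
{\bf Proof.} ({\it Lower bound}) Fix $\lambda\geq0$ and $b\in(\beta(\lambda),1)$. Let
\[
\widehat\Gamma=\E\int_0^\infty e^{-\lambda t}\Phi(t)FF'\Phi'(t)\,dt,
\]
so that $\Gamma(T)\leq e^{\lambda T}\widehat\Gamma$. Let $(f_j)$ be an orthonormal basis of $L^2(\R_+)$, and put $M_j=M(f_j)$. By (\ref{dyson}) and Parseval's identity,
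\begin{equation}
\widehat\Gamma=\sum_{p\geq1}\sum_{j_1,\dots,j_p}X_{\mathbf j}X_{\mathbf j}',\qquad X_{\mathbf j}=M_{j_1}\Xi\cdots M_{j_p}\Xi V_0.\label{parseval}
\end{equation}
The $p$-th term has norm at most $\|F\|^2\|G\|^{2p-2}a^{-p}$. Let $\widetilde\Gamma$ be the sum of the terms with $p\leq p_n=\lceil\log^2n\rceil$. Since $a>4g^2$, w.h.p.\ $\|\widehat\Gamma-\widetilde\Gamma\|$ is smaller than any fixed power of $1/n$.

We choose the basis as follows. For $j\geq j_*$ take $f_j=\mathsf L_j$. For $j<j_*$ take the eigenfunctions of the compression of $H_\lambda$ to the span of $\mathsf L_0,\dots,\mathsf L_{j_*-1}$. The ordered eigenvalues of this compression are at most $\eta_0,\dots,\eta_{j_*-1}$. By (\ref{form}) and (\ref{laguerre}),
\[
\limsup_{n\to\infty}\sum_j\Big(|M_j|_2+c\|M_j\|\sqrt{p_n/n}\Big)^{2b}\leq\sum_j\eta_j^b+c\varrho^{2bj_*}.
\]
We fix $j_*$ so large that the right-hand side is less than one.

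For nonnegative matrices and $0<b\leq1$, one has $\tr(Y_1+Y_2)^b\leq\tr Y_1^b+\tr Y_2^b$ (see~\cite{mccarthy}). Apply this to the rank-one matrices formed from the columns of the $X_{\mathbf j}$. Jensen's inequality and Lemma~\ref{moment} then bound the expectation by $k$ times a convergent geometric series:
\begin{equation}
\mathbf E\tr\widetilde\Gamma^b\leq ck.\label{schatten}
\end{equation}
Thus $\tr\widetilde\Gamma^b\leq k\log\nu$ w.h.p., and the smallest eigenvalue of $\widetilde\Gamma$ is at most $(\nu^{-1}\log\nu)^{1/b}$. By Proposition~\ref{gram}, w.h.p.,
\[
\log\En(T)\geq(1/b-o(1))\log\nu-\lambda T.
\]
Letting $b\downarrow\beta(\lambda)$ gives the lower bound in (\ref{law}).

\medskip
({\it Construction of a block}) Fix $\lambda\geq0$ and a small $\eps>0$. We use a typical subspace, as in quantum source coding~\cite{schumacher}. The operator $H_\lambda^{\otimes p}$ has eigenfunctions $e_{\mathbf j}=e_{j_1}\otimes\cdots\otimes e_{j_p}$ and eigenvalues $\pi_{\mathbf j}^{1/\beta}$, where $\pi_{\mathbf j}=\pi_{j_1}\cdots\pi_{j_p}$. Put
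\begin{align*}
\mathcal O&=\{s\in\R_+^p:|s_1+\dots+s_p-p\bar t|<p\eps\},\\
\mathcal J&=\Big\{\mathbf j:|\log\pi_{\mathbf j}+p\sigma|\leq p\eps,\ \int_{\mathcal O}e_{\mathbf j}^2\,ds\geq\frac34\Big\}.
\end{align*}
Apply the law of large numbers to independent pairs $(j_i,s_i)$ with law $\pi_je_j(s)^2ds$. For large $p$ it gives $\sum_{\mathcal J}\pi_{\mathbf j}\geq1/2$. So the finite set $\mathcal J$ has at least $\frac12e^{p(\sigma-\eps)}$ elements.

Let $\Pi$ be the projection onto the span of the $e_{\mathbf j}$, $\mathbf j\in\mathcal J$. On this span, the eigenvalues of $\Pi1_{\mathcal O}\Pi$ lie in $[0,1]$ and have mean at least $3/4$. At least half of them are therefore at least $1/2$. These are also eigenvalues of $1_{\mathcal O}\Pi1_{\mathcal O}$. Furthermore,
\[
H_\lambda^{\otimes p}\geq e^{-p(\sigma+\eps)/\beta}\,\Pi.
\]
The kernel of $H_0^{\otimes p}$ is that of $H_\lambda^{\otimes p}$ multiplied on each side by $e^{\lambda(s_1+\dots+s_p)/2}$. On $\mathcal O$ this factor is bounded, and is at least $e^{\lambda p(\bar t-\eps)/2}$. Hence $(\psi,H_0^{\otimes p}\psi)\geq2\mu\int\psi^2$ on a $d$-dimensional subspace of $L^2(\mathcal O)$, where
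\[
d=\Big\lceil\tfrac14e^{p(\sigma-\eps)}\Big\rceil,\qquad\mu=\tfrac14\exp\Big(p\lambda(\bar t-\eps)-\frac{p(\sigma+\eps)}\beta\Big).
\]
By approximation, the same holds with $3\mu/2$ in place of $2\mu$ on a $d$-dimensional space of step functions, built from the cubes of a fine grid that lie in $\mathcal O$. Since $\mathcal K_n\to\mathcal K$, inequality (\ref{gain}) holds on this space for large $n$.

It remains to check condition (i) of Definition~\ref{block} for the finitely many indicators $f_j$ of the grid intervals involved. Let $f$ be a nonzero linear combination of them. Its Laplace transform is a nonzero entire function. Write it as $P\chi$, where $P$ is a real polynomial and $\chi$ has no zero in $|\zeta|\leq L+1$. The power series of $1/\chi$ shows that $\|\chi(A)^{-1}\|\leq c$. Hence $|\widehat f|_2\geq c^{-1}|P(A)|_2$. By A1, the Gram matrix of the $\widehat f_j$ converges to a positive definite matrix, and condition (i) follows.

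We have constructed a block of duration $t=p(\bar t+\eps)$. As $p\to\infty$ and then $\eps\to0$,
\begin{equation}
\frac t{\log d}\to\theta(\lambda),\qquad\frac{\log(1/\mu)}{\log d}\to\frac1{\beta(\lambda)}-\lambda\theta(\lambda).\label{rates}
\end{equation}

\medskip
({\it Upper bound}) By A3, w.h.p.\ the second part of Proposition~\ref{gram} applies and $\gamma(T)\leq c$. So $\En(T)\leq c/\gamma(T)$.

Suppose that $\theta(\lambda)<\tau$. By (\ref{rates}), we can choose the block so that $\ell t+1\leq T$ for large $n$. Proposition~\ref{main} with $h=1$ gives $\En(T)\leq c\mu^{-\ell}$ w.h.p. Thus, for every $\delta>0$, w.h.p.,
\begin{equation}
\frac{\log\En(T)}{\log\nu}\leq\frac1{\beta(\lambda)}-\lambda\theta(\lambda)+\delta.\label{upper}
\end{equation}
By Lemma~\ref{spectral}, the set $\{\lambda\geq0:\theta(\lambda)<\tau\}$ is not empty. Its infimum $\lambda_0$ satisfies $\lambda_0=0$ or $\theta(\lambda_0)=\tau$. Letting $\lambda\to\lambda_0$ within this set turns (\ref{upper}) into the upper bound $1/\beta(\lambda_0)-\lambda_0\tau$. Together with the lower bound, this proves (\ref{law}), with the maximum attained at $\lambda_0$.

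If $\tau>\theta(0)$, then $\lambda_0=0$, so $1/\beta(\lambda)-\lambda\tau\leq1/\beta(0)$ for all $\lambda$. Letting $\tau\downarrow\theta(0)$ extends this to $\tau=\theta(0)$.\qed

\medskip
The proof also describes the rest of the spectrum of $\Gamma(\infty)$, which w.h.p.\ is the solution of the generalized Lyapunov equation $AX+XA'=GXG'+FF'$.

\begin{corollary}
Assume A1--A3, and let $\gamma_i$ be the $i$-th largest eigenvalue of $\Gamma(\infty)$. If $i=i_n\leq n$ and $i/k\to\infty$, then $\log\gamma_i/\log(i/k)\to-1/\beta(0)$ in probability.
\end{corollary}
{\bf Proof.} Take $\lambda=0$. By (\ref{schatten}), $\tr\widetilde\Gamma^b\leq k\log(i/k)$ w.h.p., which gives the upper bound on $\gamma_i$.

For the lower bound, take a block as in (\ref{rates}) and put $l=\lceil\log_d(i/k)\rceil$. If $l\leq\ell$, the argument for (\ref{bessel}) gives $\Gamma(\infty)\geq\mu^lV_{pl}V_{pl}'$. Then $\gamma_i\geq\mu^l/4$ by (\ref{iso}). If $l>\ell$, then $\ell=l+O(1)$, and $\gamma_i\geq\gamma_n\geq c^{-1}\mu^\ell$ by Proposition~\ref{main}. In both cases (\ref{rates}) completes the proof.\qed

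\medskip
If $G$ is replaced by zero, only the term $p=1$ remains in (\ref{parseval}), and (\ref{laguerre}) gives $\gamma_i\leq c\varrho^{2i/k}$. The energy is then at least exponential in $\nu$ on every horizon.

\medskip
{\bf Example (a directed ring).} Let $A=\alpha I-\mathsf S$, where $\mathsf S$ is the cyclic shift and $\alpha>1+2g^2$. For large $n$ we have $\langle\mathsf S^i,\mathsf S^j\rangle=\delta_{ij}$, so A1 and A3 hold. With $b=2\alpha+\lambda$, the nonzero eigenvalues of $H_\lambda$ are those of the infinite matrix with entries $g^2\binom{i+j}ib^{-i-j-1}$. On power series with square-summable coefficients, this matrix acts as
\[
f(x)\mapsto\frac{g^2}{b-x}\,f\Big(\frac1{b-x}\Big).
\]
Let $\zeta\in(0,1)$ satisfy $\zeta+\zeta^{-1}=b$. Substitution shows that the orthogonal basis $(x-\zeta)^j(1-\zeta x)^{-j-1}$, $j\geq0$, consists of eigenfunctions, with $\eta_j=g^2\zeta^{2j+1}$. Equation (\ref{moran}) becomes
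\[
(g^2\zeta)^\beta+\zeta^{2\beta}=1.
\]
For $g=1$ this gives $1/\beta(\lambda)=\operatorname{arcosh}(\alpha+\lambda/2)/\log\varphi$. With $\alpha=4$ and $k=1$, the energy on long horizons is $n^{4.28\ldots+o(1)}$.

\section{Conclusions}
On horizons $T=o(\log\nu)$, the minimum energy of every system (\ref{sys}) with bounded constant coefficients obeys a lower bound governed by the golden ratio. Under A1 and A2 this bound is attained to leading order in the logarithm, and the energy becomes polynomial on horizons of order $\log\nu$. Under the further assumption A3, the exponent is determined by the spectrum of a deterministic Gramian. The exact exponent without A3 remains open, as do the upper bounds for state-dependent noise and for sparse or non-Gaussian input matrices.

\end{document}
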